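\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Tracking under Wasserstein Drift: \\ How Long the Condition Number Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shames and Farokhi bounded the error of an online proximal-gradient method that tracks the minimizer of an expected loss while the data distribution drifts in Wasserstein distance. We determine how far such bounds can be improved. The loss is fixed, smooth and strongly convex, with condition number $\kappa$. The distributions live on $\R^d$, have bounded second moments, and move by at most $\rho$ per round. In each round the decision maker receives $m$ samples and queries the loss and its gradient at one point. Memory and the dimension of the decision are unrestricted. In normalized units, and for $T\gtrsim(\kappa+1/\rho)^2$, we prove that the minimax tracking error, averaged over rounds $T+1,\dots,2T$, is
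\[
\rho+(\rho/m)^{1/3}+\min\big\{\sqrt{\kappa}\,\rho,\ (\log T)^{-1/2-1/d}\big\}
\]
up to factors that depend only on $d$. The condition number can therefore be removed from the asymptotic error, but only after an exponentially long time. The lower bound holds for all randomized algorithms, even with scalar data and exactly observed distributions. If only the variances are bounded, so that the distributions can escape to infinity, the last term is $\sqrt{\kappa}\,\rho$ at all such horizons.
\end{abstract}

\section{Introduction}
This paper concerns the best accuracy with which one can follow the solutions of
\begin{align}\label{eq:problem}
\min_{x\in\X\subseteq\R^{n_x}} F_t(x):=\E^{w\sim\PP_t}\{f(x,w)\},\qquad t=1,2,\dots
\end{align}
The loss $f$ is smooth and strongly convex in $x$, with condition number $\kappa$, and its gradient is Lipschitz in the data $w\in\R^d$. Consecutive distributions are within Wasserstein distance $\rho$, and $m$ samples arrive in each round. Shames and Farokhi~\cite{SF} analysed a method that takes one proximal-gradient step per round. In normalized units, and leaving aside factors of $n_x$, their bound on the asymptotic tracking error is at best of order $\kappa\rho+m^{-1/\max\{2,d\}}$. Averaging over a window and restarting an accelerated method, both known techniques, reduce this to $\sqrt\kappa\,\rho+(\rho/m)^{1/3}$. We ask whether the factor $\sqrt\kappa$ is necessary.

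The usual lower bound for time-varying optimization does not answer this question, because~\eqref{eq:problem} has two special features. First, the loss never changes, so what is learned about it never becomes obsolete. Second, the distributions that obey a common bound on their second moments form a compact set in the Wasserstein distance. A decision maker with enough memory could thus approximately solve, in advance, every problem that it will ever meet. The issue is how long that takes.

We show that the optimal tracking error after $T$ rounds is of order
\begin{align}\label{eq:rate}
\rho+(\rho/m)^{1/3}+\min\big\{\sqrt{\kappa}\,\rho,\ (\log T)^{-1/2-1/d}\big\}
\end{align}
(Theorem~\ref{thm:main}). Here the second moments are bounded, the loss is accessed through one first-order query per round, $T\gtrsim(\kappa+1/\rho)^2$, the error is averaged over the next $T$ rounds, and the worst case ranges over all $n_x$. The constants depend only on $d$. In particular, restarted acceleration is optimal until $\log T$ is of order $(\sqrt\kappa\,\rho)^{-2d/(d+2)}$, while in the limit $T\to\infty$ the condition number plays no role. The data dimension, which entered the bound of~\cite{SF} through the sampling error, turns out to govern the time needed to learn the loss instead. If the distributions may escape to infinity, this gain from memory disappears (Theorem~\ref{thm:escape}).

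\section{Related Work}
The model, and the distinction between tracking error and estimation error, come from~\cite{SF}.

The closest lower bound is that of Madden, Becker and Dall'Anese~\cite{MBD}. For minimizers that move by $v$ per round, they prove a tracking error of at least $(\sqrt\kappa-1)v/2$ for methods whose iterates stay in the span of past gradients. They match it, up to a constant, by running Nesterov's method on frozen objectives, and Lemma~\ref{lem:restart} below is their method. Their hard instance lives in $\ell_2$, has unbounded minimizers, and consists of quadratics whose Hessians change with time. It cannot be generated by Wasserstein drift with a gradient that is uniformly Lipschitz in the data. Our lower bound uses a single loss in finite dimension and distributions on the unit ball, and it covers all randomized algorithms. Our upper bound shows that, in this setting, no lower bound of order $\sqrt\kappa\,v$ can hold at all horizons.

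The statistical terms in~\eqref{eq:rate} are not new. The cube-root balance between noise and drift appears, for example, in~\cite{BGZ,CDH}, and we include a short proof only for completeness. Recent work quantifies the additional lag of particular optimizers: momentum methods in~\cite{SHW}, and ball-proximal methods with bounded step size in~\cite{DR}. Those results do not restrict algorithms that store and reuse their queries freely.

Precomputation is the subject of amortized optimization. For a parameter of finite dimension, Pan et al.~\cite{Pan} find the number of stored solutions needed to warm-start projected gradient descent, and in the strongly convex case it is polynomial in the inverse accuracy. In our problem the parameter is a probability distribution, it moves at bounded speed, and the online method is arbitrary. The exponent $1/2+1/d$ is familiar from the entropy of convex hulls in Hilbert space~\cite{BP,Carl}. That theory describes the set of possible minimizers when $f(x,w)=\frac12\|x\|^2-\langle\phi(w),x\rangle$, so that the minimizer is linear in the distribution. Lemma~\ref{lem:table} obtains the same exponent for general losses, with no dependence on $\kappa$ in the accuracy and no logarithmic loss.

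Our proofs borrow several tools. Each hard subproblem is a maximum of affine functions with staggered offsets, smoothed locally as in Guzm\'an and Nemirovski~\cite{GN} and hidden by random directions as in~\cite{WS,DG}. The upper bound uses the randomized telescoping of Rhee and Glynn~\cite{RG} and a weighted-averaging argument in the style of~\cite{LSB}. What we add is a way to place many independent subproblems in one loss along a slow Wasserstein path, and a stochastic proximal method that reads only $O(1)$ bits of the distribution per step.

\section{Wasserstein Distance}
All norms are Euclidean. For distributions $\PP,\QQ$ on $\R^d$ with finite means, $\W(\PP,\QQ)$ is the least value of $\E\|w-w'\|$ over all couplings of $w\sim\PP$ and $w'\sim\QQ$. We need two consequences of this definition. If $\phi$ is a $1$-Lipschitz map from $\R^d$ to a Euclidean space, then
\begin{align}\label{eq:lip}
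\|\E^{\PP}\{\phi\}-\E^{\QQ}\{\phi\}\|\le\W(\PP,\QQ).
\end{align}
Also, consecutive members of the sequence $(1-i/M)\PP+(i/M)\QQ$, $i=0,\dots,M$, are within distance $\W(\PP,\QQ)/M$. When $\PP_t$ follows this sequence, we say that it \emph{glides} from $\PP$ to $\QQ$ in $M$ rounds.

We write $\delta_w$ for the point mass at $w$ and $\mathbf e$ for the first coordinate vector of $\R^d$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve positive constants that depend only on $d$.

\section{Limits of Online Stochastic Optimization}
Fix positive numbers $\sigma\le L_x$, $L_w$ and $\rho\le s$, and let $\kappa=L_x/\sigma$.

\begin{assumption}\label{as:loss}
The set $\X$ is closed, convex and contains the origin. For all $x,w,w'$ and $t$:
\begin{itemize}
\item[(a)] $f$ is twice continuously differentiable in $x$, and $\sigma I\preceq\nabla_x^2f(x,w)\preceq L_xI$;
\item[(b)] $\|\nabla_xf(x,w)-\nabla_xf(x,w')\|\le L_w\|w-w'\|$;
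\item[(c)] $f(0,w)=0$ and $\|\nabla_xf(0,0)\|\le L_ws$;
\item[(d)] $\W(\PP_{t+1},\PP_t)\le\rho$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:confined}
$\E^{\PP_t}\{\|w\|^2\}\le s^2$ for all $t$.
\end{assumption}

In~\cite{SF}, condition (b) is imposed on each coordinate of the gradient. Our condition implies theirs, and theirs implies ours with constant $\sqrt{n_x}L_w$. The first half of (c) is a normalization and the second bounds the initial error. The light-tail condition of~\cite{SF}, if uniform in $t$, implies Assumption~\ref{as:confined} for some $s$.

We measure $w$ in units of $s$, $x$ in units of $L_ws/\sigma$, and $f$ in units of $L_w^2s^2/\sigma$. From now on, therefore,
\[
\sigma=L_w=s=1,\qquad L_x=\kappa,\qquad 0<\rho\le1 .
\]

The loss and the sequence $(\PP_t)$ are fixed in advance and are unknown to the algorithm. Round $t$ has three steps.
\begin{enumerate}
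\item The algorithm commits to a decision $x_t\in\X$.
\item It receives $m$ fresh independent samples from $\PP_t$. We allow $m=\infty$, meaning that it receives $\PP_t$ itself.
\item It queries one point $z_t\in\R^{n_x}$ and receives the function $w\mapsto(f(z_t,w),\nabla_xf(z_t,w))$.
\end{enumerate}
The algorithm knows $\X,d,\kappa,\rho,m$ and the horizon. It may be randomized, and its memory and arithmetic are not limited. The projected gradient method of~\cite{SF} is an example, with $z_t=x_t$.

Let $x_t^*$ solve~\eqref{eq:problem}. As in~\cite{SF}, the \emph{tracking error} is $e_t=\|x_t-x_t^*\|$ and the \emph{estimation error} is $\bar e_t=\|x_{t+1}-x_t^*\|$. Their minimax values are
\[
\mathcal E_T=\inf\,\sup\,\frac1T\sum_{t=T+1}^{2T}\E\{e_t\},\qquad
\overline{\mathcal E}_T=\inf\,\sup\,\frac1T\sum_{t=T+1}^{2T}\E\{\bar e_t\}.
\]
The infima are over algorithms. The suprema are over all $n_x$, $\X$, $f$ and $(\PP_t)$ that satisfy Assumptions~\ref{as:loss} and~\ref{as:confined}. To exclude the initial transient we consider horizons
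\begin{align}\label{eq:horizon}
T\ge C_0(\kappa+1/\rho)^2,
\end{align}
where $C_0$ is a sufficiently large constant depending only on $d$. The results are expressed through
\[
S=\min\{m^{-1/2},(\rho/m)^{1/3}\},\qquad
\Lambda_T=\min\{\sqrt\kappa\,\rho,(\log T)^{-1/2-1/d}\}.
\]
The first entry of $S$ is the smaller one when $m\rho^2\ge1$, and $\rho+S\asymp\rho+(\rho/m)^{1/3}$ in all cases.

For a distribution $\PP$, let $F_\PP(x)=\E^\PP\{f(x,w)\}$, let $x^*(\PP)$ be its minimizer over $\X$, and let $\Gamma_\PP(x)=F_\PP(x)-F_\PP(x^*(\PP))$. Strong convexity gives $\Gamma_\PP(x)\ge\frac12\|x-x^*(\PP)\|^2$ on $\X$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:loss}, for all $\PP,\QQ$ with finite means and all $x\in\X$,
\begin{itemize}
\item[(i)] $\|x^*(\PP)-x^*(\QQ)\|\le\|\nabla F_\PP(x^*(\PP))-\nabla F_\QQ(x^*(\PP))\|\le\W(\PP,\QQ)$;
\item[(ii)] $\|x^*(\PP)\|^2\le2\Gamma_\PP(0)\le\E^\PP\{(1+\|w\|)^2\}$;
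\item[(iii)] $\Gamma_\PP(x)\le2\Gamma_\QQ(x)+2\W(\PP,\QQ)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

We first deal with the sampling error. Let $\widehat\PP_t$ be the empirical distribution of the samples from rounds $t-q+1,\dots,t$, where $q=\lceil(m\rho^2)^{-1/3}\rceil$. For $m=\infty$, put $q=1$, $\widehat\PP_t=\PP_t$ and $S=0$.

\begin{lemma}\label{lem:stat}
Suppose that Assumption~\ref{as:loss} holds and that $\E^{\PP_t}\{\|w-\E^{\PP_t}\{w\}\|^2\}\le1$ for all $t$. Then $\E\|x^*(\widehat\PP_t)-x_t^*\|\le3S/2$ for $t\ge q$. Conversely, under~\eqref{eq:horizon}, $\overline{\mathcal E}_T\ge S/100$ and $\mathcal E_T\ge\max\{S/100,\rho/2\}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

We now turn to the cost of having only one query per round. The next lemma builds a loss that contains a separate hard problem for each point of a given set $\mathcal C$ of \emph{centres}. The distribution selects the problem that has to be solved, and a query makes progress on at most one problem.

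\begin{lemma}\label{lem:hard}
Let $\eps>0$, and let $N\ge2$ be an even integer with $3+6400N^2\le\kappa$. Let $\mathcal C\subset\R^l$ be a finite nonempty set whose points are at distance at least $1$ from each other and from the origin. Let $\phi:\R^d\to\R^l$ be $1$-Lipschitz with $\|\phi(0)\|\le1$. For some $n_y=O(N^3\log(TN|\mathcal C|))$, there is a random loss on $\X=\R^l\times\R^{n_y}$ that always satisfies Assumption~\ref{as:loss}(a)--(c) and has the following property.

Charge each query $(u,y)$ to the centre nearest to $u/\eps$, breaking ties in a fixed order. For every algorithm and every sequence $(\PP_t)$, with probability at least $9/10$,
\[
\min\{e_t,\bar e_t\}\ge\eps/1600
\]
holds simultaneously for all $t\le2T$ such that $\E^{\PP_t}\{\phi\}=3\eps c$ for a centre $c$ that is charged at most $N/2$ times in rounds $1,\dots,t$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:hard}.
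\end{proof}

To use this lemma we need a path of distributions that reaches a new centre every $O(N)$ rounds, for $T$ rounds, without leaving the unit ball. A word of $k\asymp\log T$ bits can be stored in the positions of $k$ atoms. However, replacing the word costs about $\sqrt k$ times more in Wasserstein distance than it moves the minimizer. We recover this factor with one extra atom that acts as a clock, so that each word yields $\sqrt k$ centres.

\begin{theorem}\label{thm:lower}
Let $T\ge\kappa\ge10^6$ and $1\le m\le\infty$. For every algorithm there is an instance satisfying Assumption~\ref{as:loss}, with $\X=\R^{n_x}$, $n_x=O(\kappa^{3/2}\log T)$ and all $\PP_t$ supported in the unit ball, such that
\[
\frac1T\sum_{t=T+1}^{2T}\E\{\min\{e_t,\bar e_t\}\}\gtrsim\Lambda_T .
\]
\end{theorem}

\begin{proof}
Set
\[
M=\lfloor\sqrt\kappa/1000\rfloor,\qquad N=12M,\qquad \tau=\big\lceil\sqrt{8\log(20T)}\,\big\rceil,\qquad k=\tau^2 .
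\]
Then $3+6400N^2\le10^6M^2\le\kappa$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. A greedy choice therefore gives a set $\mathcal A\subset\{0,1\}^k$ of $20T$ words with pairwise Hamming distances at least $k/4$. The set
\[
\mathcal C=\{(j,2a/\tau):j\in\{1,\dots,\tau\},\ a\in\mathcal A\}\subset\R^{1+k}
\]
satisfies the separation condition of Lemma~\ref{lem:hard}.

Take grid points $o_0,\dots,o_k$ in the ball of radius $1/2$ in $\R^d$ with pairwise distances at least $2h$, where $h\asymp k^{-1/d}$ and $h\le1/2$. Let $\phi=(\phi_0,\dots,\phi_k)$ with $\phi_i(w)=\max\{0,h-\|w-o_i\|\}$. At most one coordinate of $\phi(w)$ is nonzero. If $\phi_i(w)>0$ and $\phi_j(w')>0$ with $i\ne j$, then $\phi_i(w)+\phi_j(w')\le\|w-w'\|$. Hence $\phi$ is $1$-Lipschitz, and $\|\phi(0)\|\le1$. We draw the loss from Lemma~\ref{lem:hard} with
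\[
\eps=\min\Big\{\frac{M\rho}{9},\frac{h}{12\tau}\Big\}\asymp\Lambda_T .
\]

For $b\in[0,h]$, let $o_i(b)=o_i+(h-b)\mathbf e$. This point lies in the unit ball, $\phi_i$ equals $b$ there, and the other coordinates of $\phi$ vanish. For $0\le j\le\tau$ and $a\in\{0,1\}^k$, define
\[
\QQ_{j,a}=\frac12\,\delta_{o_0(6\eps j)}+\frac1{2k}\sum_{i=1}^k\delta_{o_i(12\eps\tau a_i)} .
\]
Then $\E^{\QQ_{j,a}}\{\phi\}=3\eps\,(j,2a/\tau)$. Moving each atom separately shows that, for all $a,a'$,
\begin{align}\label{eq:moves}
\W(\QQ_{j-1,a},\QQ_{j,a})\le3\eps\le M\rho,\qquad
\W(\QQ_{\tau,a'},\QQ_{0,a})\le9\eps\tau\le\tau M\rho .
\end{align}

Let $\PP_t=\QQ_{\tau,0}$ for $t\le T$, and divide the later rounds into epochs of length $3\tau M$. At the start of an epoch, draw $a$ uniformly from $\mathcal A$, independently of everything else, and glide to $\QQ_{0,a}$ in $\tau M$ rounds. Then, for $j=1,\dots,\tau$, glide to $\QQ_{j,a}$ in $M$ rounds and rest there for $M$ more rounds. By~\eqref{eq:moves}, Assumption~\ref{as:loss}(d) holds. Since $\tau\le\sqrt T$ and $M\le\sqrt T/1000$, the epochs completed by round $2T$ cover at least $T/2$ rounds.

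Fix one of these epochs. The queries made before it are independent of its word $a$, and they are charged to centres involving at most $2T$ words. With probability at least $9/10$, the word $a$ is not among these. In that case the $\tau$ centres $(j,2a/\tau)$ receive at most $3\tau M$ charges in total by the end of the epoch. At least $\tau/2$ of them therefore receive at most $6M=N/2$ charges. If the event of Lemma~\ref{lem:hard} also occurs, then both errors are at least $\eps/1600$ throughout the rests at these centres. Thus, with probability at least $4/5$, this bound holds in at least one sixth of the rounds of the epoch.

Summing over the epochs, the expected average of $\min\{e_t,\bar e_t\}$ is at least $\frac12\cdot\frac45\cdot\frac16\cdot\frac{\eps}{1600}$. Some realization of the loss and the path attains this value.
\end{proof}

The horizon enters Theorem~\ref{thm:lower} only through $\log T$. The next lemma shows that this dependence is real and that its exponent is exact. For a distribution with a finite second moment, write $A(\PP)=\lceil\E^\PP\{(1+\|w\|)^2\}\rceil$.

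\begin{lemma}\label{lem:table}
There is a constant $C_1$, depending only on $d$, with the following property. Under Assumption~\ref{as:loss}(a)--(c), for every integer $k\ge1$, a randomized procedure that uses no samples and at most $\kappa^{3/2}e^{C_1k}$ queries builds a table of at most $e^{C_1k}$ points of $\X$. For every distribution $\PP$ with a finite second moment, an entry $\widehat x(\PP)$ can be selected, without further queries, such that
\[
\E\{\Gamma_\PP(\widehat x(\PP))\}\le C\,A(\PP)^2\,k^{-1-2/d}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

The table consists of all possible outputs of a $k$-step stochastic proximal method. Once its random seed is fixed, this method reads only $O(k)$ bits of $\PP$, so all of its runs can be carried out in advance.

\begin{remark}
Lemma~\ref{lem:table} implies that the set $\{x^*(\PP):\E^\PP\{\|w\|^2\}\le1\}$ has $\eps$-entropy $O(\eps^{-2d/(d+2)})$ for $\eps\le1$, uniformly in $\kappa$ and $n_x$. Indeed, choose $k\asymp\eps^{-2d/(d+2)}$ so that $\E\|\widehat x(\PP)-x^*(\PP)\|\le\eps/4$. Given finitely many minimizers that are more than $\eps$ apart, some realization of the table comes within $\eps/2$ of half of them. Their number is thus at most $2e^{C_1k}$. This extends the convex hull bound of~\cite{BP,Carl}, for Lipschitz images of a $d$-dimensional ball, to nonlinear solution maps.
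\end{remark}

For shorter horizons we use the long-step method of~\cite{MBD}, applied to $\widehat\PP_t$. It needs less than Assumption~\ref{as:confined}.

\begin{assumption}\label{as:escape}
$\E^{\PP_1}\{\|w\|^2\}\le1$, and $\E^{\PP_t}\{\|w-\E^{\PP_t}\{w\}\|^2\}\le1$ for all $t$.
\end{assumption}

\begin{lemma}\label{lem:restart}
Under Assumptions~\ref{as:loss} and~\ref{as:escape} and condition~\eqref{eq:horizon}, there is an algorithm with $\E\{e_t+\bar e_t\}\lesssim S+\sqrt\kappa\,\rho$ for all $t>T$. If $m=\infty$, it also satisfies $\Gamma_{\PP_t}(x_t)+\Gamma_{\PP_t}(x_{t+1})\lesssim\kappa\rho^2$ for all $t>T$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:restart}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $1\le m\le\infty$, and let~\eqref{eq:horizon} hold. Under Assumptions~\ref{as:loss} and~\ref{as:confined},
\[
\mathcal E_T\asymp\rho+S+\Lambda_T\quad\text{for }\kappa\ge1,\qquad\qquad
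\overline{\mathcal E}_T\asymp S+\Lambda_T\quad\text{for }\kappa\ge10^6 .
\]
\end{theorem}

\begin{proof}
For $\kappa\ge10^6$, the lower bounds follow from Lemma~\ref{lem:stat} and Theorem~\ref{thm:lower}. For $\kappa<10^6$ we have $\Lambda_T\le10^3\rho$, so Lemma~\ref{lem:stat} alone gives the lower bound on $\mathcal E_T$.

If $\Lambda_T=\sqrt\kappa\,\rho$, the upper bounds follow from Lemma~\ref{lem:restart}. Otherwise, let $k=\lfloor\log T/(4C_1)\rfloor$. By~\eqref{eq:horizon}, $k\ge1$ and $\kappa^{3/2}e^{C_1k}\le T^{3/4}T^{1/4}$. Build the table of Lemma~\ref{lem:table} in the first $T$ rounds, and play $x_{t+1}=\widehat x(\widehat\PP_t)$ for $t\ge T$. The table is independent of the samples, and $\E\{A(\widehat\PP_t)\}\le5$ by Assumption~\ref{as:confined}. Conditioning on the samples, and using strong convexity and Lemma~\ref{lem:stat}, we obtain
\begin{align}\label{eq:tablebound}
\E\{\bar e_t\}\le\tfrac32S+C(\log T)^{-1/2-1/d}\qquad(t\ge T).
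\end{align}
Finally, $e_{t+1}\le\bar e_t+\rho$ by Lemma~\ref{lem:basic}(i).
\end{proof}

Some restriction on $\kappa$ is needed for the estimation error, since for $\kappa=1$ a single query identifies $f$. We have not tried to optimize the threshold.

The results of~\cite{SF} are stated for limiting errors and for dynamic regret. The following corollary gives the consequences for both criteria.

\begin{corollary}\label{cor:regret}
Let Assumptions~\ref{as:loss} and~\ref{as:confined} hold.
\begin{itemize}
\item[(i)] For every $\kappa\ge1$ there is an algorithm, not depending on a horizon, with
\[
\limsup_{t\to\infty}\E\{e_t\}\le\rho+\tfrac32S,\qquad\limsup_{t\to\infty}\E\{\bar e_t\}\le\tfrac32S .
\]
\item[(ii)] Under the respective conditions of Theorem~\ref{thm:main}, the minimax values of the regrets $\sum_{t=T+1}^{2T}\E\{\Gamma_{\PP_t}(x_t)\}$ and $\sum_{t=T+1}^{2T}\E\{\Gamma_{\PP_t}(x_{t+1})\}$ are at least of order $T(\rho+S+\Lambda_T)^2$ and $T(S+\Lambda_T)^2$. For $m=\infty$ these orders are attained.
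\end{itemize}
\end{corollary}

\begin{proof}
For (i), use rounds $2^j+1,\dots,2^{j+1}$ to build the table for a budget of $2^j$ queries, while playing from the previous table. The last term of~\eqref{eq:tablebound} then tends to zero. The lower bounds in (ii) follow from Theorem~\ref{thm:main}, strong convexity and Jensen's inequality. The upper bounds follow from Lemma~\ref{lem:restart}, and from Lemma~\ref{lem:table} combined with Lemma~\ref{lem:basic}(iii).
\end{proof}

Part of the motivation in~\cite{SF} is drift that leaves every bounded set. Assumption~\ref{as:escape} allows such drift, and the answer is then different.

\begin{theorem}\label{thm:escape}
If Assumption~\ref{as:confined} is replaced by Assumption~\ref{as:escape} in the definitions of $\mathcal E_T$ and $\overline{\mathcal E}_T$, then Theorem~\ref{thm:main} holds with $\sqrt\kappa\,\rho$ in place of $\Lambda_T$.
\end{theorem}

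\begin{proof}
Lemma~\ref{lem:restart} gives the upper bounds. The lower bounds of Lemma~\ref{lem:stat} remain valid, because the class of instances has grown. It remains to prove a lower bound of order $\sqrt\kappa\,\rho$ when $\kappa\ge10^6$.

Take $M$ and $N=12M$ as in Theorem~\ref{thm:lower}. Apply Lemma~\ref{lem:hard} with $\phi(w)=\langle\mathbf e,w\rangle$, $\mathcal C=\{1,\dots,T\}$ and $\eps=M\rho/3$. Let $\PP_t=\delta_0$ for $t\le T$. Then, for $j=1,2,\dots$, move the point mass to $3\eps j\mathbf e$ in $M$ equal steps and let it rest there for $M$ rounds. At least $T/(2M)-1$ rests are completed by round $2T$. At most $T/(3M)$ centres are charged more than $N/2$ times by then. Hence, with probability at least $9/10$, both errors are at least $\eps/1600$ in at least $T/6-M\ge T/12$ rounds.
\end{proof}

\section{Illustrative Example}
Consider scalar data and one sample per round, so that $d=m=1$. Let $\rho$ be small and let $\kappa=\rho^{-5/3}$. Then $\kappa\rho$ is large, and the bound of~\cite{SF} is weaker than the trivial bound $\|x_t^*\|\le2$. We have $S=\rho^{1/3}$ and $\sqrt\kappa\,\rho=\rho^{1/6}$, and~\eqref{eq:horizon} asks for $T\gtrsim\rho^{-10/3}$. Theorems~\ref{thm:main} and~\ref{thm:escape} give the following orders for the minimax tracking error.

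\begin{center}
\begin{tabular}{lcc}
\toprule
Horizon & Bounded second moments & Bounded variances only\\
\midrule
$\log T\le\rho^{-1/9}$ & $\rho^{1/6}$ & $\rho^{1/6}$\\
$\rho^{-1/9}\le\log T\le\rho^{-2/9}$ & $(\log T)^{-3/2}$ & $\rho^{1/6}$\\
$\rho^{-2/9}\le\log T$ & $\rho^{1/3}$ & $\rho^{1/6}$\\
\bottomrule
\end{tabular}
\end{center}

With bounded second moments, an analysis of the limit $t\to\infty$ sees only the last row. Yet as $\rho\to0$, every horizon that is polynomial in $1/\rho$ belongs to the first row. There, no algorithm improves on restarted acceleration by more than a constant factor, even if the data lie in $[-1,1]$.

\section{Conclusions and Future Work}
We found the minimax tracking error under Wasserstein drift, for one first-order query per round and horizons beyond a polynomial transient, up to factors that depend only on the data dimension. For $\kappa\ge10^6$ we did the same for the estimation error. With bounded second moments the computational part of the error is $\min\{\sqrt\kappa\,\rho,(\log T)^{-1/2-1/d}\}$, and with bounded variances it is $\sqrt\kappa\,\rho$.

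Three questions remain open. Our regret bounds are matched only when the distributions are observed exactly. Our hard instances have dimension of order $\kappa^{3/2}\log T$, and we do not know the rate when $n_x$ is smaller. Finally, the table uses an amount of memory that is polynomial in $T$, and it would be useful to know the optimal error under a memory constraint.

\begin{thebibliography}{99}

\bibitem{SF}
I.~Shames and F.~Farokhi, ``Online stochastic convex optimization: Wasserstein distance variation,'' arXiv:2006.01397, 2020.

\bibitem{MBD}
L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' \emph{Journal of Optimization Theory and Applications}, vol.~189, 2021. arXiv:2003.02400.

\bibitem{BGZ}
O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol.~63, no.~5, 2015.

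\bibitem{CDH}
J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{Journal of Machine Learning Research}, vol.~24, no.~147, 2023.

\bibitem{SHW}
S.~Sahu, C.~J. Hogan, and M.~T. Wells, ``On the provable suboptimality of momentum SGD in nonstationary stochastic optimization,'' arXiv:2601.12238.

\bibitem{DR}
Y.~Demidovich and P.~Richt\'arik, ``Drift, computation, and prediction: Toward an optimization foundation for continual learning,'' arXiv:2612.43520.

\bibitem{Pan}
S.~Pan, Z.~Shen, A.~Castellano, and E.~Mallada, ``The power of memory: Memory--computation tradeoffs in semi-amortized parametric optimization,'' arXiv:2612.17997.

\bibitem{BP}
K.~Ball and A.~Pajor, ``The entropy of convex bodies with `few' extreme points,'' in \emph{Geometry of Banach Spaces}, London Mathematical Society Lecture Note Series, vol.~158, 1990.

\bibitem{Carl}
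B.~Carl, ``Metric entropy of convex hulls in Hilbert spaces,'' \emph{Bulletin of the London Mathematical Society}, vol.~29, 1997.

\bibitem{GN}
C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{Journal of Complexity}, vol.~31, 2015.

\bibitem{WS}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{DG}
J.~Diakonikolas and C.~Guzm\'an, ``Lower bounds for parallel and randomized convex optimization,'' \emph{Journal of Machine Learning Research}, vol.~21, 2020. arXiv:1811.01903.

\bibitem{RG}
C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Operations Research}, vol.~63, no.~5, 2015.

\bibitem{LSB}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.

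\bibitem{Milne}
S.~C. Milne, ``Peano curves and smoothness of functions,'' \emph{Advances in Mathematics}, vol.~35, 1980.

\bibitem{BT}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM Journal on Imaging Sciences}, vol.~2, no.~1, 2009.

\bibitem{Beck}
A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Write $a=x^*(\PP)$ and $b=x^*(\QQ)$. Strong convexity of $F_\QQ$ and the optimality conditions at $a$ and $b$ give
\[
\|a-b\|^2\le\langle\nabla F_\QQ(a)-\nabla F_\QQ(b),a-b\rangle\le\langle\nabla F_\QQ(a)-\nabla F_\PP(a),a-b\rangle .
\]
Together with~\eqref{eq:lip}, this proves (i). For (ii), strong convexity gives $\frac12\|a\|^2\le\Gamma_\PP(0)\le\frac12\|\nabla F_\PP(0)\|^2$, and $\|\nabla_xf(0,w)\|\le1+\|w\|$. For (iii), let $W=\W(\PP,\QQ)$. By~\eqref{eq:lip}, $F_\PP-F_\QQ$ is $W$-Lipschitz, so
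\[
\Gamma_\PP(x)\le F_\QQ(x)-F_\QQ(a)+W\|x-a\|\le\Gamma_\QQ(x)+W^2+\tfrac12\Gamma_\PP(x).
\]

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
Considering the cases $m\rho^2\ge1$ and $m\rho^2<1$ separately, we find
\[
(q-1)\rho\le S,\qquad S/\sqrt2\le(mq)^{-1/2}\le S,\qquad q\le2/\rho .
\]
By Lemma~\ref{lem:basic}(i), it suffices for the upper bound to estimate $\nabla F_{\widehat\PP_t}(x_t^*)-\nabla F_t(x_t^*)$. The point $x_t^*$ is deterministic. By~\eqref{eq:lip}, the mean of this vector has norm at most $(q-1)\rho/2$. Each sampled gradient has variance at most $1$ by Assumption~\ref{as:loss}(b), so the vector has variance at most $1/(mq)$. Its expected norm is therefore at most $3S/2$.

For the lower bounds, take $\X=\R$ and $f(x,w)=x^2/2-x\langle\mathbf e,w\rangle$. Let $\PP_t$ be supported on $\{\pm\mathbf e\}$ with mean $\mu_t\mathbf e$. Then $x_t^*=\mu_t$ and $\W(\PP_t,\PP_{t+1})=|\mu_t-\mu_{t+1}|$. If $\mu_t=\pm\rho/2$ with independent fair signs, then $x_t$ is independent of $\mu_t$, and $\E\{e_t\}\ge\rho/2$.

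Now let $m<\infty$ and $a=1/(8\sqrt{mq})$. Put $\mu_t=0$ for $t\le T$, and split the later rounds into blocks of length $2q$. In the $i$th round of a block, let $\mu_t=\pm a\min\{i,2q-i\}/q$, with one independent fair sign per block. The drift is at most $a/q\le\rho$.

Fix the signs of all blocks but one. A sample with mean $\pm\mu$ contributes $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$ to the Kullback--Leibler divergence between the two remaining hypotheses. The total is at most $6qma^2<1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Every estimate of $\mu_t$ thus has expected error at least $|\mu_t|/2$. The average of $|\mu_t|$ over a block is $a/2$, and complete blocks cover at least half of the rounds $T+1,\dots,2T$. Both minimax errors are therefore at least $a/8\ge S/100$.

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Set
\[
\theta=\frac1{100},\qquad\beta=\frac{\theta}{8N^{3/2}},\qquad G=2\sqrt N,\qquad\mu=\frac{\beta}{4G}=\frac1{6400N^2}.
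\]

\paragraph{The loss.}
For $c\in\mathcal C$ and $1\le i\le N$, draw $v_{c,i}$ independently and uniformly from $\{\pm n_y^{-1/2}\}^{n_y}$. For $x=(u,y)$ and a set $J$ of index pairs, define
\[
\psi_{c,i}(x)=\theta\Big(1-\frac i{2N}\Big)+\sqrt N\langle v_{c,i},y\rangle-\frac12\|x-(c,0)\|^2,\qquad
\psi^J=\max\Big\{0,\max_{(c,i)\in J}\psi_{c,i}\Big\}.
\]
We omit $J$ when it contains all pairs. Each $\psi_{c,i}$ has the form $\frac12(R^2-\|x-x_0\|^2)$ with $R^2\le N+2\theta\le G^2$. Its positive part is therefore $G$-Lipschitz, and so is $\psi^J$. Moreover, $\psi^J+\frac12\|\cdot\|^2$ is convex, being the maximum of $\frac12\|\cdot\|^2$ and affine functions.

Consider the Moreau envelope $\psi^J_\mu(x)=\min_z\{\psi^J(z)+\|z-x\|^2/(2\mu)\}$. The minimum is attained within distance $2\mu G$ of $x$, and $\psi^J-\mu G^2/2\le\psi^J_\mu\le\psi^J$. The function $\psi_\mu^J-\|\cdot\|^2/(2\mu)$ is concave, being an infimum of affine functions. The function $\psi^J_\mu+\|\cdot\|^2$ is convex, because it is the minimum over $z$ of
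\[
\Big[\psi^J(z)+\frac12\|z\|^2\Big]+\Big[\frac{\|z-x\|^2}{2\mu}+\|x\|^2-\frac12\|z\|^2\Big],
\]
and the second bracket is a nonnegative quadratic form in $(x,z)$ when $\mu\le1/2$.

Let $\widetilde\psi^J$ be the convolution of $\psi^J_\mu$ with a fixed smooth probability density supported in the ball of radius $\mu G$. Then $\widetilde\psi^J$ is smooth, and
\begin{align}\label{eq:smooth}
-2I\preceq\nabla^2\widetilde\psi^J\preceq\mu^{-1}I,\qquad|\widetilde\psi^J-\psi^J|\le2\mu G^2\le\theta/16 .
\end{align}
The smoothing is local. If $\psi^J=\psi^{J'}$ on the ball $B(x,\beta)$, whose radius is $4\mu G$, then $\widetilde\psi^J=\widetilde\psi^{J'}$ near $x$. Define
\[
f^J(x,w)=\tfrac32\|x\|^2+\eps^2\,\widetilde\psi^J(x/\eps)-\langle\phi(w),u\rangle .
\]
The loss $f$ is this function with all pairs included. Assumption~\ref{as:loss}(a) follows from~\eqref{eq:smooth}, and (b) holds because $\phi$ is $1$-Lipschitz.

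Call a vector $v$ \emph{small at} $x=(u,y)$ if $|\langle v,y\rangle|\le\beta\|y\|$. This property is unchanged when $x$ is rescaled. With $D=\|x-(c,0)\|$, we have two facts.
\begin{itemize}
\item[(F1)] If $D\ge1/2$ and $v_{c,i}$ is small at $x$, then on $B(x,\beta)$
\[
\psi_{c,i}\le\theta+\sqrt N\beta(D+1)-\tfrac12(D-\beta)^2\le3\theta D-0.4D^2<0 .
\]
\item[(F2)] If $D<1/2$, $i<i'$, and $v_{c,i},v_{c,i'}$ are small at $x$, then on $B(x,\beta)$
\[
\psi_{c,i'}-\psi_{c,i}\le-\frac\theta{2N}+2\sqrt N\beta(D+1)\le-\frac{\theta}{2N}+\frac{3\theta}{8N}<0 .
\]
\end{itemize}
Every vector is small at the origin. By (F1) and locality, $\widetilde\psi$ vanishes near the origin, which gives Assumption~\ref{as:loss}(c).

\paragraph{Each query reveals at most one vector.}
Run the algorithm against the following modified oracle, starting from $J_0=\emptyset$. If $z_t$ is charged to $c$, form $J_t$ by adding to $J_{t-1}$ the pair $(c,i)$ with the least $i$ not yet present, if there is one. Answer the query using $f^{J_t}$.

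In this run, condition on the samples, the internal randomness of the algorithm, and the pairs and vectors revealed in rounds $1,\dots,t-1$. Then $x_t$ and $z_t$ are determined, while the vectors outside $J_{t-1}$ are still independent and uniform. Let $\mathcal G$ be the event that
\begin{itemize}
\item any two vectors with different indices have inner product at most $\beta$ in absolute value, and
\item for each $t\le2T+1$, all vectors outside $J_{t-1}$ are small at $x_t$ and, if $t\le 2T$, at $z_t$.
\end{itemize}
With $V=N|\mathcal C|$, Hoeffding's inequality shows that $\mathcal G$ fails with probability at most $2(V^2+(4T+2)V)e^{-n_y\beta^2/2}$. This is at most $1/10$ for some $n_y=O(N^3\log(TV))$. We assume $\mathcal G$ from now on.

Suppose that $z_t$ is charged to $c$, and put $x=z_t/\eps$. Every other centre $c'$ has $\|x-(c',0)\|\ge1/2$, so by (F1) its pieces outside $J_t$ are negative on $B(x,\beta)$. The pieces of $c$ outside $J_t$ are either negative there, by (F1), or smaller than the piece just added, by (F2). Hence $\psi=\psi^{J_t}$ on $B(x,\beta)$, and the modified answer is the true answer for $f$. By induction, the true run and the modified run coincide.

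\paragraph{The minimizer depends on the unrevealed vectors.}
Suppose that $\E^{\PP_t}\{\phi\}=3\eps c$. Then $x^*=(u^*,y^*):=x_t^*/\eps$ minimizes $\frac32\|x-(c,0)\|^2+\widetilde\psi(x)$. Compare it with $x^\circ=(c,y^\circ)$, where $y^\circ=-2\theta N^{-1/2}\sum_iv_{c,i}$. Since $N\beta\le1/2$, we have
\[
\|y^\circ\|^2\le6\theta^2,\qquad\sqrt N\langle v_{c,i},y^\circ\rangle\le-\theta,\qquad\sqrt N\langle v_{c',i},y^\circ\rangle\le\theta\quad(c'\ne c).
\]
It follows that $\psi(x^\circ)=0$. By~\eqref{eq:smooth},
\[
\tfrac32\|x^*-(c,0)\|^2+\psi(x^*)\le9\theta^2+\theta/8\le\theta/4 .
\]
Using first $\psi\ge0$ and then $\psi\ge\psi_{c,i}$, we deduce that
\[
\|y^*\|\le\frac12,\qquad\langle v_{c,i},y^*\rangle\le-\frac{\theta}{4\sqrt N}\quad\text{for all }i .
\]

Suppose also that $c$ is charged at most $N/2$ times in rounds $1,\dots,t$. Let $(u,y)$ be $x_t/\eps$ or $x_{t+1}/\eps$. The vectors $v_{c,i}$ with $i>N/2$ lie outside $J_t$, so they are small at $(u,y)$. Their sum $\bar v$ has norm at most $\sqrt N$. If $\|y\|>1$, then $\|y-y^*\|\ge1/2$. Otherwise,
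\[
\sqrt N\,\|y-y^*\|\ge\langle\bar v,y-y^*\rangle\ge\frac N2\Big(\frac\theta{4\sqrt N}-\beta\Big)\ge\frac{\theta\sqrt N}{16}.
\]
In both cases the error is at least $\eps\theta/16=\eps/1600$.

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}
Write $A=A(\PP)$. If $A>k^3$, select $\widehat x(\PP)=0$. Lemma~\ref{lem:basic}(ii) then gives $\Gamma_\PP(0)\le A\le A^2k^{-3}$, which suffices because $1+2/d\le3$. From now on $A\le k^3$.

\paragraph{Representing a distribution by a monotone function.}
The map $\varphi_x(w)=\nabla_xf(x,w)-\nabla_xf(x,0)$ is $1$-Lipschitz and vanishes at $w=0$. On the closed unit ball of $\R^d$, define
\[
\widetilde\varphi_x(\zeta)=(1-\|\zeta\|)^2\,\varphi_x\Big(\frac\zeta{1-\|\zeta\|}\Big),
\]
with value $0$ on the boundary. The second factor has norm at most $(1-\|\zeta\|)^{-1}$ and local Lipschitz constant at most $(1-\|\zeta\|)^{-2}$. Hence $\widetilde\varphi_x$ is $3$-Lipschitz. Also, $\varphi_x(w)=(1+\|w\|)^2\,\widetilde\varphi_x(w/(1+\|w\|))$.

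There is a map from $[0,1]$ onto the $d$-dimensional cube that is H\"older continuous with exponent $1/d$~\cite{Milne}. Composing it with a projection gives such a map $\gamma$ onto the closed unit ball. Put $\Phi_x=\widetilde\varphi_x\circ\gamma$, so that
\begin{align}\label{eq:holder}
\|\Phi_x(a)-\Phi_x(b)\|\le C|a-b|^{1/d}.
\end{align}

The measure $A^{-1}(1+\|w\|)^2\,\PP(\mathrm dw)$ has mass at most $1$. Push it forward by $w\mapsto w/(1+\|w\|)$, and put the missing mass at the origin, where $\widetilde\varphi_x$ vanishes. Lift the result to $[0,1]$ by the Borel map $\zeta\mapsto\min\gamma^{-1}(\zeta)$. The quantile function $\chi_\PP:[0,1]\to[0,1]$ of the lifted distribution is nondecreasing, does not depend on $f$, and satisfies
\begin{align}\label{eq:repr}
\nabla F_\PP(x)=\nabla_xf(x,0)+A\int_0^1\Phi_x(\chi_\PP(U))\,\mathrm dU\qquad\text{for all }x .
\end{align}

\paragraph{A gradient estimator that reads few bits.}
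Let $j_i=\min\{k-1,\lfloor k\chi_\PP(i/k)\rfloor\}$ for $0\le i\le k$, and call $(A,j_0,\dots,j_k)$ the \emph{type} of $\PP$. Since the $j_i$ are nondecreasing, there are at most $k^34^k$ types. The set
\[
\mathcal J=\{(i,j):0\le i<k,\ j_i\le j\le j_{i+1}\}
\]
depends only on the type and has at most $2k$ elements.

A \emph{seed} $\omega=(i,j,U,\ell)$ is drawn as follows. The pair $(i,j)$ is uniform on $\mathcal J$, and $U$ is uniform on $[i/k,(i+1)/k)$. Independently, the level $\ell\ge1$ has probabilities $\pi_\ell=(2^{1/d}-1)2^{-\ell/d}$, so that $\E\{\ell\}=(1-2^{-1/d})^{-1}\le2d$. The law of the seed depends only on the type.

Let $\vartheta$ be the number $k\chi_\PP(U)-j$ clipped to $[0,1]$. Let $\vartheta_\ell$ be its binary expansion cut after $\ell$ digits, with the conventions $1=0.11\dots$ and $\vartheta_0=0$. Define
\[
\Xi_\PP(x,\omega)=\frac{A|\mathcal J|}{k\,\pi_\ell}\left[\Phi_x\Big(\frac{j+\vartheta_\ell}k\Big)-\Phi_x\Big(\frac{j+\vartheta_{\ell-1}}k\Big)\right].
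\]
By~\eqref{eq:holder}, $\|\Xi_\PP\|\le CAk^{-1/d}$, whatever the digits are.

To compute the mean, sum first over $\ell$. The brackets telescope to $\Phi_x((j+\vartheta)/k)-\Phi_x(j/k)$. Next sum over $j$, with $i$ and $U$ fixed. Since $j_i\le k\chi_\PP(U)\le j_{i+1}+1$, this sum telescopes to $\Phi_x(\chi_\PP(U))-\Phi_x(j_i/k)$. Therefore
\[
\E\{\Xi_\PP(x,\omega)\}=A\int_0^1\Phi_x(\chi_\PP(U))\,\mathrm dU-\frac Ak\sum_{i=0}^{k-1}\Phi_x(j_i/k).
\]
For each type that occurs, fix one representative distribution. Let $\QQ$ represent the type of $\PP$, and set $\xi=\Xi_\PP-\Xi_\QQ$. By~\eqref{eq:repr},
\begin{align}\label{eq:xi}
\E\{\xi(x,\omega)\}=\nabla F_\PP(x)-\nabla F_\QQ(x),\qquad\|\xi(x,\omega)\|\le B:=CAk^{-1/d}.
\end{align}
Given the type and the seed, $\xi(x,\omega)$ depends on $\PP$ only through $\ell$ binary digits, and one query at $x$ suffices to evaluate it.

\paragraph{The iteration.}
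Let $\omega_1,\dots,\omega_k$ be independent seeds, let $\eta_n=6/n$, and let $\mathcal N_\X$ denote the normal cone of $\X$. Start from $b_1=0$. For $n=1,\dots,k$, find $y_n\in\X$ and $g_n\in\nabla F_\QQ(y_n)+\mathcal N_\X(y_n)$ such that
\begin{align}\label{eq:prox}
\|y_n+\eta_ng_n-b_n\|\le k^{-5},
\end{align}
using the deterministic routine described at the end of the proof. Then set $b_{n+1}=y_n-\eta_n\xi_n$, where $\xi_n=\xi(y_n,\omega_n)$. The output $\widehat x(\PP)$ is the average of the $y_n$ with weights proportional to $(n+1)(n+2)$.

Write $b_n'=y_n+\eta_ng_n$. Then $y_n$ is the image of $b_n'$ under the proximal map of $\eta_nF_\QQ$ on $\X$. This map is nonexpansive and fixes $x^*(\QQ)$, so
\[
\|b_{n+1}-x^*(\QQ)\|\le\|b_n-x^*(\QQ)\|+1+6B .
\]
By Lemma~\ref{lem:basic}(ii), both $x^*(\QQ)$ and $x^*:=x^*(\PP)$ have norm at most $\sqrt A$. Hence $\|b_n\|\le CAk$, and~\eqref{eq:prox} gives $\|b_n'-x^*\|^2\le\|b_n-x^*\|^2+CAk^{-4}$. Expanding $\|b_{n+1}-x^*\|^2$ and $\|b_n'-x^*\|^2$ around $y_n$, we get
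\[
\|b_{n+1}-x^*\|^2\le\|b_n'-x^*\|^2-2\eta_n\langle g_n+\xi_n,y_n-x^*\rangle+\eta_n^2B^2 .
\]
By~\eqref{eq:xi} and the definition of the normal cone, the conditional mean of the inner product, given $\omega_1,\dots,\omega_{n-1}$, is at least
\[
\langle\nabla F_\PP(y_n),y_n-x^*\rangle\ge\Gamma_\PP(y_n)+\tfrac12\|y_n-x^*\|^2 .
\]
This step does not require $F_\PP-F_\QQ$ to be convex. In addition, $\|y_n-x^*\|^2\ge\frac12\|b_{n+1}-x^*\|^2-\eta_n^2B^2$. With $D_n=\E\|b_n-x^*\|^2$, these inequalities combine to
\[
\Big(1+\frac3n\Big)D_{n+1}+\frac{12}n\,\E\{\Gamma_\PP(y_n)\}\le D_n+\frac{252B^2}{n^2}+CAk^{-4}.
\]
Multiply by $n(n+1)(n+2)$ and sum over $n$. The terms in $D_n$ telescope, and $D_1\le A$, so
\[
\sum_{n=1}^k(n+1)(n+2)\,\E\{\Gamma_\PP(y_n)\}\le C(A+k^2B^2).
\]
The weights sum to at least $k^3/3$. By convexity,
\begin{align}\label{eq:gap}
\E\{\Gamma_\PP(\widehat x(\PP))\}\le C(Ak^{-3}+B^2/k)\le CA^2k^{-1-2/d}.
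\end{align}

\paragraph{Building the table.}
For each type, draw the $k$ seeds conditionally on the event that their levels sum to at most $4dk$. By Markov's inequality this event has probability at least $1/2$, so the conditioning at most doubles the bound~\eqref{eq:gap}. Given the seeds, the whole run is determined by a string of at most $4dk$ digits. Run the iteration for every type and every such string, and store the outputs together with the origin. The table has at most $1+k^34^k2^{4dk}$ entries. The entry for $\PP$ is found by computing its type and its digits, which needs no query.

It remains to solve~\eqref{eq:prox}. The function $H(y)=\eta_nF_\QQ(y)+\frac12\|y-b_n\|^2$ is $1$-strongly convex and $K$-smooth with $K=1+6\kappa$, and one query gives its gradient. The bound $\|b_n\|\le CAk$ holds for every digit string, so the minimizer of $H$ on $\X$ has norm at most $Ck^4$. Projected gradient descent from the origin with step $1/K$ reduces the distance to this minimizer by the factor $1-1/K$ per query.

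For consecutive iterates $y$ and $y^+$, the vector $\nu=K(y-y^+)-\nabla H(y)$ lies in $\mathcal N_\X(y^+)$. With $g=\nabla F_\QQ(y^+)+\nu/\eta_n$, we have
\[
\|y^++\eta_ng-b_n\|=\|\nabla H(y^+)+\nu\|\le2K\|y-y^+\| .
\]
Thus~\eqref{eq:prox} holds after $C\kappa\log(2\kappa k)$ queries. The total number of queries is at most $Ck^44^k2^{4dk}\kappa\log(2\kappa k)$, which is at most $\kappa^{3/2}e^{C_1k}$ for a suitable $C_1$.

\section{Proof of Lemma~\ref{lem:restart}}\label{app:restart}
Apply $K$ steps of the accelerated projected gradient method of~\cite{BT} to $F_\PP$, starting from $y\in\X$. This uses $K$ queries and returns $y^+\in\X$ with $\Gamma_\PP(y^+)\le2\kappa\|y-x^*(\PP)\|^2/(K+1)^2$; see~\cite[Theorem~10.34]{Beck}. For $K=\lceil4\sqrt\kappa\,\rceil$ we obtain
\begin{align}\label{eq:halve}
\Gamma_\PP(y^+)\le\tfrac18\|y-x^*(\PP)\|^2,\qquad\|y^+-x^*(\PP)\|\le\tfrac12\|y-x^*(\PP)\| .
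\end{align}
Let $t_j=q+jK$ and $y_0=0$. In rounds $t_j+1,\dots,t_{j+1}$, play $y_j$, and compute $y_{j+1}$ by applying these $K$ steps to $\widehat\PP_{t_j}$ from $y_j$.

Put $r_j=\E\|y_j-x^*_{t_j}\|$. Lemma~\ref{lem:basic} gives $r_0\le2+q\rho\le4$. By~\eqref{eq:halve} and Lemmas~\ref{lem:basic} and~\ref{lem:stat},
\[
r_{j+1}\le\tfrac12\big(r_j+\tfrac32S\big)+\tfrac32S+K\rho,\qquad\text{so}\qquad r_j\le4\cdot2^{-j}+\tfrac92S+2K\rho .
\]
Let $t>T$ and $t_j<t\le t_{j+1}$. Condition~\eqref{eq:horizon} gives $j-1\ge1/\rho$, and so $2^{-(j-1)}\le\rho$. Hence $\E\{e_t\}\le r_j+K\rho\lesssim S+\sqrt\kappa\,\rho$. The bound on $\bar e_t$ follows from $\bar e_t\le e_{t+1}+\rho$.

If $m=\infty$, the run is deterministic, and~\eqref{eq:halve} gives $\Gamma_{\PP_{t_{j-1}}}(y_j)\le r_{j-1}^2/8\lesssim\kappa\rho^2$. Both $\PP_t$ and $\PP_{t-1}$ are within distance $2K\rho$ of $\PP_{t_{j-1}}$. Lemma~\ref{lem:basic}(iii) then yields $\Gamma_{\PP_t}(x_t)+\Gamma_{\PP_{t-1}}(x_t)\lesssim\kappa\rho^2$ for all $t>T$, which completes the proof.

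\end{document}
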